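\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cC}{\overline{\mathcal{C}}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\id}{\operatorname{id}}

\begin{document}

\title{On the compact central manifold of a bounded control set with Floquet multipliers of modulus one}
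\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a bounded control set around an equilibrium of a smooth control-affine system. We assume the Kalman condition at the equilibrium, and strong accessibility and partial hyperbolicity on the closure of the control set. We prove that if the central Floquet multipliers of the periodic trajectories through the equilibrium have modulus one, then the orbits of the drift which stay in this closure fill a closed connected manifold $N$ tangent to the central bundle, and the lift of the control set is homeomorphic to the product of the space of controls and $N$. If the central monodromies are also bounded, then a compact connected Lie group acts transitively on $N$, and the control flow on the lift is conjugate to a cocycle over the shift with values in this group. No invariant manifold and no symmetry is assumed.
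\end{abstract}

\section{Introduction}

A control-affine system on a manifold $M$ is a family of differential equations
\[
\dot x(t)=\XC(x(t))+\sum_{j=1}^m u_j(t)Y^j(x(t)),\qquad u\in\UC. \tag{$\Sigma_M$}
\]
The vector fields are smooth, and $\UC$ consists of the measurable functions from $\R$ to a compact convex set $\Omega\subset\R^m$ with $0\in\operatorname{int}\Omega$. Its control sets are the maximal regions of approximate controllability. The dynamics inside a control set $\CC$ is recorded by the lift
\[
L(\CC)=\{(u,x):\ \mbox{the whole trajectory of $x$ under $u$ lies in }\cC\}.
\]

For linear control systems on Lie groups, bounded control sets are governed by the central subgroup $G^0$ of the drift, which is then compact (see \cite{AD,DS1,DS2}). Ayala and Da Silva \cite{AD} proved that $L(\CC)$ is homeomorphic to $\UC\times G^0$ when $\CC$ is bounded and contains the identity in its interior. Under a further algebraic condition, they conjugated the control flow to a flow on $\UC\times G^0$. They presented this as a counterpart of a theorem of Kawan \cite{Ka} on nonlinear systems. That theorem says that, under controllability assumptions, the lift of an isolated uniformly hyperbolic chain control set is a graph over $\UC$.

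A nonlinear system with central directions has no evident substitute for $G^0$. The center manifold of an equilibrium is only local, and in general it is not unique. Accordingly, in the work of Kawan and Da Silva \cite{KD} on sets with vanishing central exponents, isolation and continuity of the fibers of the lift are hypotheses.

We show that the compact central manifold, and the compact group, are forced by the Floquet data. Let $\CC$ be a bounded control set containing an equilibrium $e$. Assume the Kalman condition at $e$, strong accessibility on $\cC$, and partial hyperbolicity of $L(\CC)$. Suppose that the central multipliers of the periodic trajectories through $e$ have modulus one. Theorem \ref{main} states that the orbits of $\XC$ contained in $\cC$ then fill a closed connected manifold $N$ tangent to the central bundle. It also states that $L(\CC)\cong\UC\times N$ and that $\cC$ contains every trajectory which stays near it. If the central monodromies are bounded, Theorem \ref{group} produces a compact connected Lie group which is transitive on $N$ and carries the whole control flow. Every homogeneous space of such a group occurs. Boundedness is automatic if the central spectrum at $e$ is a simple eigenvalue $0$ or a simple pair $\pm i\beta$. In the first case $N$ is a circle of equilibria, and in the second it is a sphere or a projective plane.

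The main difficulty is to find one closed central manifold. The condition on the multipliers prevents central covectors from decaying. By duality, a trajectory can be moved in the central directions at an arbitrarily small cost in the control. Hence a suitable fiber of the lift has no boundary in these directions. The equilibrium is then used to show that this fiber does not accumulate on itself.

Several ideas come from elsewhere. Universal regular controls are due to Sontag \cite{So} and Coron \cite{Co}. Passing from eigenvalues to singular values by semisimplification is a known device, used for cocycles by Kassel and Potrie \cite{KP}, and our trace argument is of Burnside type. The duality is that of constrained null controllability \cite{SB}. The role of strong connections comes from Bonatti and Crovisier \cite{BC}, and Lemma \ref{equilibrium} follows \cite[Proposition 3.3]{Ka}. Our compact group is an analogue of Brin's transitivity group \cite{Brin}.

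Section 2 contains the assumptions, the invariant manifold theory that we use, and some auxiliary results. In Section 3 we construct the central manifold, prove the main theorem and derive the compact group. We end with examples which show the role of the hypotheses.

\subsection*{Notations}
We fix a Riemannian metric on $M$, with distance $\varrho$, and put $d=\dim M$. A closed manifold is compact and has no boundary. The singular values of a linear map are $\sigma_1\ge\dots\ge\sigma_d$. We write $a\asymp b$ if $a/b$ lies between two positive constants. The ball of radius $r$ in a normed space $E$ is $E(r)$.

\section{Preliminaries}

\subsection{The control set and the assumptions}

We suppose that all solutions $\phi_{t,u}(x)$ exist for all $t\in\R$. With the weak$^*$ topology, $\UC$ is compact and metrizable. The shift $\theta_tu=u(\cdot+t)$, the {\bf control flow} $\Phi_t(u,x)=(\theta_tu,\phi_{t,u}(x))$ and the differential $D_t(u,x)=(d\phi_{t,u})_x$ are continuous \cite{CK,KaB}. For $z=(u,x)$ we write $x(t)=\phi_{t,u}(x)$ and
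\[
J_t(z)a=D_t(z)^{-1}\sum_j a_jY^j(x(t)),\qquad a\in\R^m.
\]
The derivative of $u\mapsto\phi_{\tau,u}(x)$ is $a(\cdot)\mapsto D_\tau\int_0^\tau J_ta(t)\,dt$. The trajectory is {\bf regular} on $[0,\tau]$ if this map is onto. Equivalently, no covector $p\ne0$ satisfies $pJ_t=0$ on $[0,\tau]$.

Throughout, $\XC(e)=0$ and the control set $\CC$ containing $e$ is {\bf bounded}, that is, $\cC$ is compact. We put $L=L(\CC)$ and
\[
N(u)=\{x:(u,x)\in L\},\qquad N=N(0).
\]
Our first assumption consists of the Kalman and strong accessibility conditions.
\begin{itemize}
\item[(A1)] The linearization of $\Sigma_M$ at $(0,e)$ is controllable. The ideal generated by $Y^1,\dots,Y^m$ in the Lie algebra of the system has full rank on $\cC$.
\end{itemize}
Let $\AC(e)$ be the set of points reachable from $e$, and $\AC^*(e)$ the set of points which can be steered to $e$. By (A1) both are open, and $\CC=\overline{\AC(e)}\cap\AC^*(e)$. So the open set $\OC=\AC(e)\cap\AC^*(e)$ is dense in $\cC$. We will often use two facts.
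\begin{itemize}
\item[(F1)] A piece of trajectory with both ends in $\OC$ lies in $\OC$.
\item[(F2)] If $Q\subset\OC$ is compact, all its points can be reached from $e$, and steered to $e$, in one fixed time. The differentials along these trajectories, and their inverses, are uniformly bounded.
\end{itemize}
For (F2), note that one can wait at $e$. Hence $\AC(e)$ is the increasing union of the interiors of the time-$k$ reachable sets, and likewise for $\AC^*(e)$.

A {\bf loop} is a point $(u,e)$ such that $u$ has a period $\tau>0$ with $\phi_{\tau,u}(e)=e$. Loops belong to $L$. Their {\bf monodromies} $D_\tau(u,e)$ form a semigroup $S\subset\mathrm{Gl}(T_eM)$. The other two assumptions are as follows.
\begin{itemize}
\item[(A2)] Over $L$ there is a continuous $D_t$-invariant splitting $E^-\oplus E^0\oplus E^+$, with ranks $d^-,d^0,d^+\ge0$ and projections $P^-,P^0,P^+$. For some $c\ge1$ and $0\le\mu<\lambda$, and all $t\ge0$,
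\[
\|D_tP^-\|\le c\,\rme^{-\lambda t},\qquad \|D_{-t}P^+\|\le c\,\rme^{-\lambda t},\qquad \|D_{\pm t}P^0\|\le c\,\rme^{\mu t}.
\]
\item[(A3)] The eigenvalues of the monodromy of each loop on $E^0$ have modulus one.
\end{itemize}
{\it We assume (A1)--(A3) in all statements below.} Condition (A3) holds, for example, when the growth on $E^0$ is subexponential in both time directions. The assumptions are invariant under time reversal, so each statement has a reversed version.

Put $E^{\pm,0}=E^\pm\oplus E^0$. These spaces are characterized by growth rates. Hence $E^-(u,x)$ and $E^{-,0}(u,x)$ depend only on $x$ and $u|_{\R_+}$, while $E^+(u,x)$ and $E^{+,0}(u,x)$ depend only on $x$ and $u|_{\R_-}$. The dependence on these data is continuous because $L$ is compact. Since the projections are bounded and the rates are ordered, for $d^0>0$ and $t\ge0$ we have
\begin{equation}\label{sv}
\|D_t|_{E^0}\|\asymp\sigma_{d^++1}(D_t),\qquad \|(D_t|_{E^0})^{-1}\|^{-1}\asymp\sigma_{d^++d^0}(D_t).
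\end{equation}

\subsection{Invariant manifolds and connections}

Fix $\nu\in(\mu,\lambda)$. For $z=(u,x)\in L$ let
\[
W^-(z)=\{y:\varrho(\phi_{t,u}(y),x(t))=O(\rme^{-\nu t})\mbox{ as }t\to+\infty\}.
\]
The Hadamard--Perron theorem \cite[Section 6.2]{KH}, \cite[Section 5]{HPS} gives $0<r_0<r$ and $C^1$ embeddings $\omega^-_z:E^-(z)(r)\to W^-(z)$, whose images we call {\bf stable discs}. They have the following properties.
\begin{itemize}
\item $\omega_z^-(0)=x$, the differential at $0$ is the inclusion, and $\omega_z^-$ depends continuously on $z$ in the $C^1$ topology.
\item Tangent vectors of the disc are uniformly contracted at the rate $\rme^{-\nu t}$. In particular, the disc is tangent to $E^-$ at its points in $N(u)$.
\item If $y\in W^-(z)$, then $\phi_{k,u}(y)$ is interior to the stable disc of $\Phi_kz$ for large $k$. If also $y\neq x$, then $\phi_{k,u}(y)=\omega^-_{\Phi_kz}(\xi)$ with $r_0\le|\xi|\le r$ for some $k\in\Z$.
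\end{itemize}
Time reversal gives $W^+(z)$, $\omega_z^+$ and the {\bf unstable discs}.

\begin{definition}
A point $z=(u,x)\in L$ has a {\bf connection} if $W^-(z)\cup W^+(z)$ contains a point of $N(u)$ other than $x$. We write $z\in L_c$ if such a point has the form $\omega_z^\pm(\xi)$ with $r_0\le|\xi|\le r$.
\end{definition}

The set $L_c$ is compact, and $z$ has a connection if and only if $\Phi_kz\in L_c$ for some $k\in\Z$.

We also use \cite[Theorem 4.1]{HPS}. Let $\Lambda_1$ be a closed $C^1$ manifold which is invariant and normally hyperbolic for a diffeomorphism. Then $\Lambda_1$ has an arbitrarily small, forward invariant, local stable manifold $W^s$ of class $C^1$. Along $\Lambda_1$, it is tangent to the sum of $T\Lambda_1$ and the stable bundle. It contains every point whose forward orbit stays close enough to $\Lambda_1$. It fibers continuously over $\Lambda_1$, the fiber of $p$ being a neighborhood of $p$ in its stable disc. The same holds for $W^u$ in reversed time.

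\subsection{Some results}

\begin{lemma}\label{equilibrium}
The point $(0,e)$ has no connection.
\end{lemma}

\begin{proof}
Let $y\in W^-(0,e)\cap N$. The vector $D_t\XC(y)=\XC(y(t))$ is $O(\rme^{-\nu t})$ as $t\to+\infty$, so $\XC(y)\in E^-$. It is also bounded as $t\to-\infty$, so $\XC(y)=0$. Hence $y=e$. The unstable case is symmetric.
\end{proof}

\begin{lemma}\label{universal}
There are loops $(\bar u,e)$ of period $1$, with $\|\bar u\|_\infty$ arbitrarily small, such that every $\bar u$-trajectory which lies in $\cC$ on $[0,1]$ is regular on $[0,1]$.
\end{lemma}

\begin{proof}
For small $\varepsilon>0$ put $F_0=\XC$ and $F_i=\XC+\varepsilon Y^i$. By (A1) and compactness, there is $\ell\geq1$ such that the brackets $\operatorname{ad}F_{i_1}\cdots\operatorname{ad}F_{i_k}Y^j$ with $k\le\ell$ span $TM$ over $\cC$. For a vector field $Z$, let $h_Z(p)=p(Z)$ on $T^*M$. The cotangent lift of $F_i$ differentiates $h_Z$ to $h_{[F_i,Z]}$.

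Let $q=\ell(m+1)$. For $t\in\R^q$, let $\Psi_t$ be the composition of the lifted flows of $F_0,\dots,F_m$, repeated $\ell$ times, with durations $t_1,\dots,t_q$. The $t$-derivatives at $0$ of $h_{Y^j}(\Psi_tp)$ include the values of $p$ on all the above brackets. So there is a cube $I=(0,\delta)^q$ such that the map $t\mapsto(h_{Y^j}(\Psi_tp))_j$ has nonzero $\ell$-jet at each $t\in I$, for every $p\ne0$ over $\cC$. At a zero $(p,t)$ of this map we therefore have
\[
g(p,t)=0,\qquad d_tg(p,t)\neq0,
\]
where $g$ is one of its finitely many scalar $t$-derivatives of order less than $\ell$.

Concatenate $k=2d+1$ such controls, with parameters $t^1,\dots,t^k\in I$. We may assume that $kq\delta<1/2$. If a trajectory of this control lies in $\cC$ and is not regular, then some $p\neq0$ satisfies equations
\[
g_i(\Psi_{t^{i-1}}\cdots\Psi_{t^1}p,\,t^i)=0,\qquad d_{t^i}g_i\ne0,\qquad i=1,\dots,k.
\]
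This system is triangular, so it defines a submanifold of $T^*M\times I^k$ of dimension $2d+kq-k<kq$. Its projection to $I^k$ has measure zero. There are finitely many such systems, and we choose the parameters outside all their projections.

Extend the control by zero up to time $1/2$. It moves $e$ by $O(\varepsilon)$. By the Kalman condition, a control of size $O(\varepsilon)$ on $[1/2,1]$ brings the trajectory back to $e$. Finally, extend the control periodically.
\end{proof}

Fix a basis of $T_eM$ in which $S$ is block upper triangular with irreducible diagonal blocks. For a matrix $g$ of this shape, let $\bar g$ be its block diagonal part. The map $g\mapsto\bar g$ is multiplicative and preserves eigenvalues.

\begin{proposition}\label{semigroup}
If $d^+<d$, then $\sup_{g\in S}\sigma_{d^++1}(\bar g)<\infty$.
\end{proposition}

\begin{proof}
Put $l=d^++1$. A semigroup of invertible matrices has the same invariant subspaces as the group it generates. In characteristic zero, tensor products of completely reducible finite dimensional representations of a group are completely reducible \cite{Ch}. Hence the matrices $\wedge^l\bar g$, $g\in S$, span a semisimple algebra.

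The form $\operatorname{tr}(ab)$ is nondegenerate on this algebra, because its radical is an ideal of nilpotent elements. Choose a finite set $S_0\subset S$ whose image spans the algebra, and let $\operatorname{spr}$ denote the spectral radius. By (A2) and (A3), each element of $S$ has exactly $l-1$ eigenvalues outside the closed unit disc. So, with constants independent of $g$,
\[
\begin{aligned}
\|\wedge^l\bar g\|&\le c_1\max_{h\in S_0}|\operatorname{tr}\wedge^l(\bar g\bar h)|\le c_2\max_{h\in S_0}\operatorname{spr}\wedge^l(\bar g\bar h)\\
&\le c_2\max_{h\in S_0}\operatorname{spr}\wedge^{l-1}(\bar g\bar h)\le c_3\|\wedge^{l-1}\bar g\|.
\end{aligned}
\]
The ratio of the first norm to the last one is $\sigma_l(\bar g)$.
\end{proof}

\begin{lemma}\label{decay}
Let $z=(u,x)\in L$, and suppose that the points $x(k)$, $k=0,1,\dots$, lie in a compact subset of $\OC$. If $p\in T_x^*M$ and $pD_k(z)^{-1}\to0$ as $k\to+\infty$, then $p$ vanishes on $E^{-,0}(z)$.
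\end{lemma}

\begin{proof}
The covectors with this decay form a subspace. It contains the annihilator of $E^{-,0}(z)$, which has dimension $d^+$. We show that its dimension is at most $d^+$.

By (F2) we have $g_k=b_kD_k(z)a\in S$, where $a$ is a fixed isomorphism and the maps $b_k^{\pm1}$ are bounded. So it suffices to consider
\[
\Xi=\{q\in T_e^*M:qg_k^{-1}\to0\}.
\]
For $0\ne q\in\Xi$, let $\hat q$ be obtained by keeping only the first nonzero block of the row $q$. By triangularity, $\hat q\bar g_k^{-1}\to0$. The rows $\hat q$ span the associated graded space of $\Xi$, which has the same dimension as $\Xi$. If this dimension exceeded $d^+$, then $\sigma_{d^++1}(\bar g_k)\to\infty$, contrary to Proposition \ref{semigroup}.
\end{proof}

\section{The main result and its consequences}

Since $L_c$ is closed, Lemmas \ref{equilibrium} and \ref{universal} allow us to fix a loop $(\bar u,e)\notin L_c$ as in Lemma \ref{universal}, with values in a compact subset of $\operatorname{int}\Omega$. It is fixed by $\Phi_1$, so it has no connection. Put
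\[
f=\phi_{1,\bar u},\qquad\Lambda=N(\bar u),\qquad\VC=\{v:\|v-\bar u\|_\infty\le\eta\}.
\]
We take $\eta>0$ so small that all controls within $2\eta$ of $\bar u$ are admissible. By compactness we can also arrange, for some $c_0>0$, that
\begin{equation}\label{reg}
\int_0^1|pJ_t(v,x)|\,dt\ge c_0|p|
\end{equation}
whenever $v\in\VC$ and the trajectory lies in $\cC$ on $[0,1]$.

Let $Q$ be the compact set of points $x$ whose trajectory lies in $\cC$ on $[-1,1]$ for some $v\in\VC$. By regularity, all points near $x(-1)$ can be steered to $x$, and $x$ can be steered to all points near $x(1)$. As $\OC$ is dense in $\cC$, we get
\[
\Lambda\subset Q\subset\OC .
\]

\subsection{The main result}

We first show that central displacements cost arbitrarily little.

\begin{lemma}\label{cheap}
Let $v\in\VC$, $y\in\OC$ and $\kappa>0$.
\begin{enumerate}
\item Suppose that $y(t)=\phi_{t,v}(y)\in\cC$ for $t\le0$, and let $w\in E^{+,0}(v,y)$. For small $|s|$ there are pairs $(v_s,y_s)$, tending to $(v,y)$ as $s\to0$, with
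\[
\|v_s-v\|_\infty\le\kappa|s|,\qquad \tfrac{d}{ds}\big|_{s=0}\,y_s=w.
\]
Their backward trajectories lie in $\cC$ and agree with $y(\cdot)$ outside a fixed bounded interval.
\item If $(v,y)\in L$ and $w\in E^0(v,y)$, the same holds for the whole trajectories.
\end{enumerate}
\end{lemma}

In item 1, $E^{+,0}(v,y)$ is computed at any point of $L$ with the same past. Such a point exists because $y\in\OC$.

\begin{proof}
1. The set
\[
A=\bigcup_{k\ge1}\Big\{\int_{-k}^0J_ta(t)\,dt:\ \|a\|_\infty\le1\Big\}
\]
is convex, and by regularity it is a neighborhood of $0$. By (\ref{reg}),
\[
\sup_Ap=\int_{-\infty}^0|pJ_t|\,dt\ge c_0\sum_{k\ge1}|pD_{-k}^{-1}|.
\]
The points $y(-k)$, $k\geq1$, lie in $Q$. By the reversed Lemma \ref{decay}, every covector which is bounded on $A$ vanishes on $E^{+,0}$. Convex separation gives $E^{+,0}\subset\overline A\subset2A$.

Since $E^{+,0}$ is a subspace, we can write $w=\int_{-k}^0J_ta(t)\,dt$ with $a$ supported in $[-k,0]$ and $\|a\|_\infty\le\kappa/2$. Put $v_s=v+sa$, and let $y_s$ be the point reached at time $0$ from $y(-k)$. The new piece of trajectory lies in $\OC$ by (F1).

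2. Use item 1 for the past. Its reversed version gives a variation on some interval $[0,k]$ which ends at $y(k)$ and starts within $o(s)$ of $y_s$. By regularity on $[0,1]$, a further change of the control of size $o(s)$ makes it start exactly at $y_s$.
\end{proof}

Consider the set
\[
R=\{y\in\OC:\phi_{t,\bar u}(y)\in\cC\mbox{ for all }t\le0\},
\]
which is closed in $\OC$. On $R$ and $\Lambda$ we omit $\bar u$ from the notation for the bundles. A compact $f$-invariant set $\Lambda_0\subset\Lambda$ is {\bf isolated in} $\Lambda$ if it has an open neighborhood $V_0$ such that every $f$-orbit in $\Lambda\cap\overline{V_0}$ lies in $\Lambda_0$.

\begin{proposition}\label{normal}
Let $\psi$ be a $C^1$ function near a point $y$.
\begin{enumerate}
\item If $\psi|_R$ has a local minimum at $y$, then $(d\psi)_y$ vanishes on $E^{+,0}(y)$.
\item If $\Lambda_0$ is isolated in $\Lambda$ and $\psi|_{\Lambda_0}$ has a local minimum at $y$, then $(d\psi)_y$ vanishes on $E^0(y)$.
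\end{enumerate}
\end{proposition}

\begin{proof}
After adding $\varrho(\cdot,y)^2$, the minimum is strict on a small closed ball $B\subset\OC$ around $y$.

1. Let $Z$ be the compact set of pairs in $\VC\times B$ whose backward trajectory lies in $\cC$. The function
\[
(v,x)\mapsto\psi(x)+j\|v-\bar u\|_\infty
\]
is lower semicontinuous, so it has a minimizer $(v_j,y_j)$ on $Z$. Its minimum is at most $\psi(y)$. Hence $\|v_j-\bar u\|_\infty\to0$, and then $y_j\to y$ by strictness.

For large $j$, the variations of $(v_j,y_j)$ given by Lemma \ref{cheap} stay in $Z$ for small $|s|$. Minimality gives $|(d\psi)_{y_j}w|\le j\kappa$ for all $w\in E^{+,0}(v_j,y_j)$ and all $\kappa>0$. So $(d\psi)_{y_j}$ vanishes on this space. Now let $j\to\infty$.

2. Let $Z$ consist instead of the pairs $(v,x)\in L\cap(\VC\times B)$ with $\phi_{k,v}(x)\in\overline{V_0}$ for all $k\in\Z$. Again $\|v_j-\bar u\|_\infty\to0$ and $y_j\to y$. For large $j$, all the points $\phi_{k,v_j}(y_j)$ lie in $V_0$. Otherwise, shifting and passing to a limit would give an $f$-orbit in $\Lambda\cap\overline{V_0}$ which meets $\partial V_0$. The variations in Lemma \ref{cheap}(2) move only finitely many of these points, so they stay in $Z$. We conclude as before.
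\end{proof}

\begin{lemma}\label{transversal}
Let $\Delta$ be a $C^1$ disc of dimension $d^-$ which is transversal to $E^{+,0}(y)$ at an interior point $y\in R$. Then all discs sufficiently $C^1$-close to $\Delta$ meet $R$ in any prescribed neighborhood of $y$.
\end{lemma}

\begin{proof}
Take coordinates $(a,b)$ centered at $y$ with $\Delta=\{a=0\}$ and $E^{+,0}(y)=\{b=0\}$. A nearby disc contains a graph $a=\gamma(b)$, with $\gamma$ small in $C^1$. Minimize
\[
\psi=|a-\gamma(b)|+|a|^2+|b|^2
\]
on the intersection of $R$ with a small closed ball. A minimizer satisfies $|a|^2+|b|^2\le|\gamma(0)|$, so it is close to $y$. If $a\ne\gamma(b)$ there, then $\psi$ is $C^1$ nearby and $d\psi$ is close to a unit covector in the variable $a$. This contradicts Proposition \ref{normal}(1).
\end{proof}

We can now produce a closed central manifold. Let $\UC_*$ be the set of controls which equal $\bar u$ outside a bounded interval. It is convex and dense in $\UC$.

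\begin{proposition}\label{fiber}
The set $\Lambda$ is a closed connected $C^1$ manifold with tangent bundle $E^0$, and its points have no connections.
\end{proposition}

\begin{proof}
Let $\Lambda_0$ be the set of points of $\Lambda$ without connections. It is $f$-invariant and contains $e$.

{\it Step 1: $\Lambda_0$ is compact and isolated in $\Lambda$.} Let $x\in\Lambda\setminus\Lambda_0$. By symmetry, suppose that $W^-(\bar u,x)$ contains a point $y\in\Lambda\setminus\{x\}$. After iterating, $y$ is interior to the stable disc of $x$. For $x'\in\Lambda$ near $x$, Lemma \ref{transversal} gives a point $y'\in R$ near $y$ on the stable disc of $x'$. The forward orbit of $y'$ approaches the compact set $\Lambda\subset\OC$, so $y'\in\Lambda$ by (F1). As $y'\ne x'$, the point $x'$ has a connection.

Thus $\Lambda_0$ is closed. Any open neighborhood whose closure misses the compact set $\{x:(\bar u,x)\in L_c\}$ isolates it.

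{\it Step 2: $\Lambda_0$ is a $C^1$ manifold with tangent bundle $E^0$.} Let $x_j\ne y_j$ in $\Lambda_0$ tend to $x$. We claim that every limit direction of the secants lies in $E^0(x)$.

Suppose that a limit direction has a nonzero component in $E^+$. After a fixed number of iterations, the corresponding secants lie in a thin cone around $E^+$. For a large integer $T$ and a small $\rho>0$, the map $f^T$ preserves this cone condition and multiplies distances by at least $\rme^{\nu T}$, as long as they are at most $\rho$. Iterate each pair until its distance first exceeds $\rho$. The number of steps tends to infinity. A limit of these pairs consists of two distinct points of $\Lambda_0$ whose backward orbits approach each other at the rate $\rme^{-\nu t}$. This is a connection, which is impossible. A component in $E^-$ is excluded in the same way, and the claim follows.

In a chart at $x$, let $\pi$ be the projection $P^0(x)$. By the claim, $\pi$ is injective with Lipschitz inverse on $\Lambda_0\cap B$, for a small closed ball $B$ around $x$. Suppose that $\pi(\Lambda_0\cap B)$ is not a neighborhood of $\pi(x)$ in $E^0(x)$. Take $q\in E^0(x)$ outside this set and very close to $\pi(x)$. Then $|\pi(\cdot)-q|^2$ attains its minimum on $\Lambda_0\cap B$ in the interior of $B$. Its differential there is nonzero on $E^0$, contrary to Proposition \ref{normal}(2).

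So $\Lambda_0$ is locally a Lipschitz graph over an open set. By the claim, this graph is differentiable everywhere with tangent space $E^0$. Hence it is $C^1$.

{\it Step 3: the component $\Lambda_1$ of $e$ in $\Lambda_0$ is open in $\Lambda$.} By (A2), the closed $f$-invariant manifold $\Lambda_1$ is normally hyperbolic. Let $W^s,W^u\subset\OC$ be its local stable and unstable manifolds. As $\Lambda_1$ has no connections,
\[
\Lambda\cap W^s=\Lambda\cap W^u=\Lambda_1.
\]
Suppose that points of $\Lambda\setminus\Lambda_1$ converge to $\Lambda_1$. Their backward orbits leave a small closed neighborhood of $\Lambda_1$, and the exit times tend to infinity. A limit $y$ of the first exit points lies in $\Lambda\setminus\Lambda_1$. The forward orbit of $f(y)$ stays in the neighborhood, so $f(y)\in\Lambda\cap W^s$. This is a contradiction.

{\it Step 4: the compact invariant set $\Lambda'=\Lambda\setminus\Lambda_1$ is empty.} Suppose that $y_0\in\Lambda'$. Since $y_0\in\OC$, some $v\in\UC_*$ equals $\bar u$ on $\R_-$, steers $y_0$ to $e$ in integer time, and equals $\bar u$ afterwards. Put $v_s=\bar u+s(v-\bar u)$ and
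\[
\HC=\{(s,y)\in[0,1]\times M:(v_s,y)\in L\}.
\]
Choose small open neighborhoods $V$ of $\Lambda_1$ and $V'$ of $\Lambda'$ in $\OC$, with disjoint closures and $f^{\pm1}(V)\cap V'=\emptyset$. We have $\theta_kv_s\to\bar u$ as $|k|\to\infty$, uniformly in $s$. So there is an integer $n$ such that $v=\bar u$ outside $[-n,n]$, and $y(k)\in V\cup V'$ for all $(s,y)\in\HC$ and $|k|\ge n$. Each of the two tails of such a sequence stays in only one of $V$ and $V'$.

The set
\[
\HC'=\{(s,y)\in\HC:y(-n)\in V',\ y(n)\in V\}
\]
is compact. Its projection to $[0,1]$ contains $1$ and does not contain $0$. We reach a contradiction by showing that this projection is open.

Let $(s,y)\in\HC'$. Then $y(n)\in W^s$ lies on the stable disc of a point of $\Lambda_1$. Pull this disc back to time $-n$ with the control $v_s$. The result is tangent to $E^-$ at $y(-n)\in R$. By Lemma \ref{transversal}, for $s'$ near $s$ its pullback with $v_{s'}$ meets $R$ near $y(-n)$. The trajectory of the intersection point approaches $\Lambda_1$ at integer times. By (F1), it gives an element of $\HC'$ over $s'$.
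\end{proof}

The next two results carry this manifold to all controls. For $z\in L$ and $a\in L^\infty(\R,\R^m)$ put
\[
G_za=\int_{-\infty}^0P^-J_t(z)a(t)\,dt-\int_0^\infty P^+J_t(z)a(t)\,dt .
\]
The kernels are continuous in $z$ and uniformly $O(\rme^{-\lambda|t|})$, so they form a compact family in $L^1$. Hence $\sup_z|G_za|\to0$ when $a$ stays bounded and tends weakly$^*$ to $0$.

\begin{proposition}\label{dense}
For $v\in\UC_*$, the set $N(v)$ is a closed connected $C^1$ manifold with tangent bundle $E^0$ and without connections. The map $v\mapsto N(v)$ is uniformly continuous on $\UC_*$ for the Hausdorff distance.
\end{proposition}

\begin{proof}
Let $v_s=v_0+sa$, $s\in[0,1]$, be a segment in $\UC_*$, and define $\HC$ as above. For a large integer $n$, the argument of Step 4 and (F1) give
\[
\HC=\{(s,y):\phi_{n,v_s}(y)\in W^s,\ \phi_{-n,v_s}(y)\in W^u\}.
\]
Along these trajectories, $W^s$ is tangent to $E^{-,0}$. Indeed, the forward iterates of its tangent spaces approach $E^{-,0}|_\Lambda$, whereas the direction of a vector with a component in $E^+$ approaches $E^+$. Likewise, $W^u$ is tangent to $E^{+,0}$.

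The two conditions are therefore transversal. So $\HC$ is a compact $C^1$ manifold with boundary, and $s$ is a submersion on it. Its fibers $N(v_s)$ have tangent bundle $E^0$, and $\HC$ is a trivial bundle over $[0,1]$.

Differentiating the two conditions shows that the continuous vector field $(1,G_{(v_s,y)}a)$ is tangent to $\HC$. Following its integral curves, we bound the Hausdorff distance from $N(v_0)$ to $N(v_1)$ by $\sup_z|G_za|$. This proves uniform continuity.

Now take $v_0=\bar u$. All the fibers are then homeomorphic to $\Lambda$. Let $\pi_s:N(v_s)\to\Lambda$ send $y$ to the base point of $y(n)\in W^s$. This map is continuous in $(s,y)$. It is locally injective, because a limit of secants cannot lie in both $E^0$ and $E^-$. By invariance of domain and compactness, it is a covering. It is homotopic, through the trivialization, to the homeomorphism $\pi_0=f^n$. So it is onto on fundamental groups, and hence injective.

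Two points of $N(v_s)$ joined by a stable connection would have the same image under $\pi_s$, since $\Lambda$ has no connections. So there is no stable connection. The unstable case is symmetric.
\end{proof}

A {\bf central disc} at $z=(u,x)\in L$ is a $C^1$ map
\[
\delta:E^0(z)(r_1)\to N(u),\qquad \delta(\xi)=\exp_x(\xi+\gamma(\xi)),
\]
whose image is everywhere tangent to $E^0$, where $\gamma$ takes values in $E^-(z)\oplus E^+(z)$ and $\gamma(0)=0$. Since $E^0$ is uniformly continuous, we can fix $r_1>0$ so that the following holds. Central discs exist at all points of any $N(u)$ which is a closed manifold with tangent bundle $E^0$. Moreover, central discs at points $z_j\to z$ have a subsequence which converges in $C^1$ to a central disc at $z$.

\begin{lemma}\label{glue}
Let $z=(u,x)\in L$ and $n\ge0$. Let $z_j^\pm=(v_j^\pm,x_j^\pm)\in L$ converge to $(v^\pm,x(\pm n))$, where $v^\pm=\theta_{\pm n}u$ on $\R_\pm$. Let $\delta_j$ be a central disc at $z_j^+$. Then, along a subsequence, there are $y_j\to x$ and $\xi_j^-,\xi^0_j,\xi_j^+\to0$ with
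\[
\phi_{n,u}(y_j)=\omega^-_{(v_j^+,\delta_j(\xi_j^0))}(\xi_j^-),\qquad \phi_{-n,u}(y_j)=\omega^+_{z_j^-}(\xi_j^+).
\]
\end{lemma}

\begin{proof}
Trivialize the bundles near the two limit points. In a chart at $x$ put
\[
\Gamma_j(\xi^-,\xi^0,\xi^+)=\phi_{n,u}^{-1}\big(\omega^-_{(v_j^+,\delta_j(\xi^0))}(\xi^-)\big)-\phi_{-n,u}^{-1}\big(\omega^+_{z_j^-}(\xi^+)\big).
\]
A subsequence converges uniformly near $0$ to a continuous map $\Gamma$ with $\Gamma(0)=0$. The discs vary continuously in $C^1$, so $\Gamma$ is differentiable at $0$. Its differential sends the first two variables onto $E^{-,0}(z)$ and the third onto $E^+(z)$. It is therefore invertible, and $\Gamma$ has degree $\pm1$ on all small balls. Hence the maps $\Gamma_j$ have zeros which tend to $0$.
\end{proof}

\begin{theorem}\label{main}
Let $\CC$ be a bounded control set containing an equilibrium $e$ of the drift, and assume (A1)--(A3). Then:
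\begin{enumerate}
\item For every $u\in\UC$, the set $N(u)$ is a closed connected $C^1$ submanifold with tangent bundle $E^0$ and without connections. In particular, the orbits of $\XC$ contained in $\cC$ form a closed connected manifold $N\ni e$ of dimension $d^0$.
\item There is a homeomorphism $H:\UC\times N\to L(\CC)$ which preserves the first coordinate and satisfies $H(0,p)=(0,p)$.
\item There is a neighborhood $W$ of $\cC$ such that every trajectory which stays in $W$ for all $t\in\R$ lies in $\cC$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We first find $r_2>0$ such that, for $v\in\UC_*$ and $x\in N(v)$,
\begin{equation}\label{local}
\{x'\in N(v):\varrho(x,x')<r_2\}\ \mbox{ lies in the central disc at }(v,x).
\end{equation}
If there is no such $r_2$, we get $v_j\to u$ and points $x_j,x_j'\in N(v_j)$ with a common limit, where $x_j'$ is outside the central disc at $(v_j,x_j)$. Lemma \ref{glue} with $n=0$ gives points $p_j$ of these discs and points
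\[
y_j\in W^-(v_j,p_j)\cap W^+(v_j,x_j').
\]
At integer times, the trajectory of $y_j$ approaches $\Lambda$ in both directions. So $y_j\in N(v_j)$ by (F1). There are no connections in $N(v_j)$, so $p_j=y_j=x_j'$, a contradiction.

Next we show that $L_*=L\cap(\UC_*\times M)$ is dense in $L$. Every point of $\OC$ lies in some $N(v)$ with $v\in\UC_*$, because it can be joined to the loop $(\bar u,e)$ in both directions. Let $(u,x)\in L$ and let $n\ge1$ be an integer. Choose $z_j^\pm\in L_*$ converging to points $(v^\pm,x(\pm n))$. Let $u^n$ equal $u$ on $[-n,n]$, $v^+(\cdot-n)$ after $n$, and $v^-(\cdot+n)$ before $-n$. Define $u_j\in\UC_*$ in the same way from $v_j^\pm$.

Then $(u^n,x)\in L$, and Lemma \ref{glue} applies at this point. By (F1), the resulting pairs $(u_j,y_j)$ lie in $L_*$. They converge to $(u^n,x)$. Since $u^n\to u$, density follows.

By Proposition \ref{dense}, the sets $N(v)$ have a Hausdorff limit as $v\in\UC_*$ tends to $u$. This limit is $N(u)$, because $L$ is the closure of $L_*$. Thus $N(u)$ is nonempty, connected and continuous in $u$. The central discs and (\ref{local}) pass to the limit, so $N(u)$ is a closed $C^1$ manifold with tangent bundle $E^0$.

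A connection would give distinct, arbitrarily close points which lie both on a central disc and on a stable or unstable disc through one of them. This is impossible, since the bundles are uniformly transversal.

2. Fix $u_0$ and a $C^1$ retraction $q$ of a neighborhood of $N(u_0)$ onto $N(u_0)$. For $u$ near $u_0$, the map $q|_{N(u)}$ is a local diffeomorphism, because $N(u)$ and $E^0$ vary continuously. Two points with the same image are close to each other. By (\ref{local}) their secant is almost tangent to $N(u_0)$, so they coincide. The image is open and closed, so $q|_{N(u)}$ is bijective.

Hence $L\to\UC$ is a locally trivial bundle. It is trivial because $\UC$ is compact and contractible.

3. Let $W$ be a small compact neighborhood of $\cC$, and let $L_W$ be the set of pairs $(u,y)$ whose trajectory lies in $W$. As $W$ shrinks, $L_W$ decreases to $L$. So the distance from $y$ to $N(u)$ is uniformly small on $L_W$. Write $y=\exp_x\xi$, where $x$ is a nearest point of $N(u)$. Since $\xi\perp E^0$, we have
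\[
|\xi|_*:=\max(|P^-\xi|,|P^+\xi|)\asymp|\xi|.
\]
Choose $T$, independently of $W$, with $c\,\rme^{-\lambda T}\le1/3$. Suppose that $|\xi|_*=|P^+\xi|$, and let $x',\xi'$ correspond to $\Phi_T(u,y)$. The point $x'$ is within $O(|\xi|)$ of $x(T)$ and lies on its central disc. So $\xi'$ equals $D_T\xi$ up to a vector in $E^0$ and an error $o(|\xi|)$. For small $W$ this gives $|\xi'|_*\ge2|\xi|_*$. If $|\xi|_*=|P^-\xi|$, we use $-T$ instead. Therefore the supremum of $|\xi|_*$ over $L_W$ is zero.
\end{proof}

\subsection{Consequences of the main result}

We now recover the compact group. It requires one more condition.
\begin{itemize}
\item[(A4)] The restrictions to $E^0$ of the monodromies of all loops are uniformly bounded.
\end{itemize}
Use $H$ to identify each $N(u)$ with $N$. Then $\phi_{t,u}$ defines a continuous cocycle $a(t,u)$ with values in the topological group $\operatorname{Homeo}(N)$. The next lemma does not need (A4).

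\begin{lemma}\label{holonomy}
There is a continuous map $h:\UC\times\UC\to\operatorname{Homeo}(N)$ with $h(u,u)=\id$ such that, whenever $t\ge0$ and $u=u'$ on $[0,t]$,
\begin{equation}\label{hol}
a(t,u)\,h(u,u')=h(\theta_tu,\theta_tu')\,a(t,u').
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $u=u'$ on $\R_+$. We claim that if $u$ and $u'$ are close enough, each $x'\in N(u')$ lies on the stable disc of some $(u,x)\in L$.

Otherwise, take a sequence of counterexamples with $u_j,u_j'\to u$ and $x_j'\to x$. Choose $x_j\in N(u_j)$ tending to $x$. Apply Lemma \ref{glue} with $n=0$, $z_j^+=(u_j,x_j)$ and $z_j^-=(u_j',x_j')$. For large $j$, the $u_j'$-trajectory of $y_j$ stays in $W$, so $y_j\in N(u_j')$. There are no connections, so $y_j=x_j'$. This proves the claim.

For any $u,u'$ which agree on $\R_+$, the controls $\theta_Tu$ and $\theta_Tu'$ are uniformly close when $T$ is large. So each $x'\in N(u')$ lies in $W^-(u,x)$ for some $x\in N(u)$. This point $x=h^-(u,u')x'$ is unique, since there are no connections. The dependence on $(u,u',x')$ is continuous, because its graph is closed. The inverse of $h^-(u,u')$ is $h^-(u',u)$. By uniqueness, $h^-$ satisfies (\ref{hol}).

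Define $h^+$ in the same way for controls which agree on $\R_-$. Let $[u',u]$ equal $u'$ on $\R_-$ and $u$ on $\R_+$, and put
\[
h(u,u')=h^-(u,[u',u])\,h^+([u',u],u').
\]
If $u=u'$ on $[0,t]$, then $\theta_t[u',u]=[\theta_tu',\theta_tu]$. This gives (\ref{hol}).
\end{proof}

\begin{theorem}\label{group}
In addition to the hypotheses of Theorem \ref{main}, assume (A4). Then a compact connected Lie group $K$ acts continuously, effectively and transitively on $N$. Moreover, $H$ can be chosen so that
\[
\Phi_t(H(u,p))=H(\theta_tu,\,b(t,u)p)
\]
for a continuous cocycle $b:\R\times\UC\to K$. In particular, $L(\CC)$ is homeomorphic to $\UC\times K/K_e$, where $K_e$ is the stabilizer of $e$.
\end{theorem}

\begin{proof}
We may assume that $d^0>0$.

{\it Step 1: the set $\{a(t,u):t\ge0,\ u\in\UC\}$ is relatively compact.} By the cocycle property and (\ref{hol}), it suffices to treat integers $t=k$ and controls $u$ which equal $\bar u$ outside $[0,k]$. For $x\in N(u)$, the points $x(-1)$ and $x(k+1)$ then lie in $Q$. By (F2), the singular values of $D_k(u,x)$ are uniformly comparable with those of a monodromy.

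On $E^0$, monodromies are bounded by (A4) and have determinant $\pm1$ by (A3). So their inverses on $E^0$ are bounded too. By (\ref{sv}), the maps $\phi_{k,u}|_{N(u)}$ and their inverses have uniformly bounded differentials. They are equicontinuous by (\ref{local}), and the Arzel\`a--Ascoli theorem applies.

{\it Step 2: composition.} Let $\GC$ be the closure of
\[
\{(\theta_tu,a(t,u),u):t\ge0,\ u\in\UC\}
\]
in $\UC\times\operatorname{Homeo}(N)\times\UC$. It is compact. We claim that
\[
(u'',g',u'),\ (u',g,u)\in\GC\quad\Longrightarrow\quad(u'',g'g,u)\in\GC.
\]
Let $(t_j',u_j')$ and $(t_j,u_j)$ be sequences which give the two triples in the limit. Put $w_j=[\theta_{t_j}u_j,u_j']$, so that $w_j\to u'$. We may assume that each sequence of times converges or tends to infinity. In either case, $\theta_{t_j'}w_j\to u''$ and $\theta_{-t_j}w_j\to u$. By (\ref{hol}),
\[
a(t_j',w_j)\to g',\qquad a(t_j,\theta_{-t_j}w_j)\to g.
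\]
The cocycle property now proves the claim.

It follows that $K_u=\{g:(u,g,u)\in\GC\}$ is a compact subsemigroup of a topological group. Hence it is a group. Any two controls $u,u'$ are the ends of a triple in $\GC$: use the control equal to $u$ before time $j$ and to $\theta_{-2j}u'$ afterwards, with $t=2j$. Given $(u',g,u)\in\GC$, choose $(u,g',u')\in\GC$. The identity $g^{-1}=(g'g)^{-1}g'$ shows that $(u,g^{-1},u')\in\GC$.

{\it Step 3: $K:=K_0$ is transitive.} Let $p\in N$, and take $(v_j,y_j)\in L_*$ tending to $(0,p)$. These trajectories lie in $\OC$. So we can change $v_j$ before time $-j$ in such a way that the trajectory rests at $e$, with zero control, before some time $-T_j\le-j$. Still $v_j\to0$. For $t_j=T_j+j$ we also have $\theta_{-t_j}v_j\to0$. Any limit of $a(t_j,\theta_{-t_j}v_j)$ belongs to $K$ and sends $e$ to $p$.

A compact group which acts effectively and transitively on a connected manifold is a Lie group \cite[Section 6.3]{MZ}. So $K$ is a Lie group.

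{\it Step 4: the conjugacy.} The group $K$ acts freely on the right on the compact space $\{(u,g):(u,g,0)\in\GC\}$. By Step 2, the quotient is $\UC$. A free action of a compact Lie group on a compact Hausdorff space defines a principal bundle \cite[Theorem II.5.8]{Br}. Since $\UC$ is contractible, this bundle has a continuous section $\gamma$ with $\gamma(0)=\id$.

Replace $H(u,p)$ by $H(u,\gamma(u)p)$. The cocycle becomes
\[
b(t,u)=\gamma(\theta_tu)^{-1}a(t,u)\gamma(u),
\]
which lies in $K$ by Step 2. Its image is connected, and it is dense in $K$ by the definition of $K$. So $K$ is connected.
\end{proof}

\begin{proposition}\label{automatic}
Under (A1)--(A3), condition (A4) holds in each of the following cases:
\begin{enumerate}
\item The semigroup $S$ is completely reducible on $T_eM$.
\item $d^0\le1$, or $d^0=2$ and the linearization of $\XC$ at $e$ has eigenvalues $\pm i\beta\ne0$.
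\end{enumerate}
\end{proposition}

\begin{proof}
Let $d^0>0$. In case 1 we can choose the basis so that $\bar g=g$. Then (\ref{sv}) and Proposition \ref{semigroup} give (A4).

In case 2, let $g$ be the monodromy of a loop $(u,e)$. The projections $P^-,P^0,P^+$ at this loop are polynomials in $g$, so they are block triangular. Their diagonal parts satisfy the estimates of (A2) for $\bar g$, up to a fixed constant. As in (\ref{sv}), we get $\|\bar g\bar P^0\|\asymp\sigma_{d^++1}(\bar g)$, which is bounded.

Insert a rest of length $s$ at $e$ at both ends of the period. This gives a continuous path of loops which tends to $(0,e)$ as $s\to\infty$. The ranks of the diagonal blocks of $P^0$ are constant along it. At $(0,e)$ only one of these blocks is nonzero, since the linearized drift is irreducible on $E^0(0,e)$. So the same holds at $(u,e)$.

Let $\Pi$ be the coordinate projection onto that block. Then $P^0$ vanishes on the preceding blocks, and its image has no component in the following ones. Hence $w=P^0\Pi w$ for $w\in E^0$. Applying this to $gw$ gives $gw=P^0\bar g\bar P^0\Pi w$, which proves (A4).
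\end{proof}

\begin{corollary}
Assume the hypotheses of Theorem \ref{main}. If $d^0=1$, then $N$ is a circle of equilibria of $\XC$. If $d^0=2$ and the central eigenvalues at $e$ are $\pm i\beta\ne0$, then $N$ is a sphere or a projective plane.
\end{corollary}

\begin{proof}
By Proposition \ref{automatic} and Theorem \ref{group}, the flow of $\XC$ on $N$ is the one-parameter subgroup $b(t,0)$ of $K_e$. On a circle, $K$ is the rotation group and $K_e$ is trivial. In the second case the subgroup is nontrivial. It defines a nonzero Killing field with a zero on the closed surface $K/K_e$. All zeros of such a field have index one, so the Euler characteristic is positive.
\end{proof}

\begin{example}
Consider a linear control system on a Lie group which satisfies the Kalman (ad-rank) condition and has a bounded control set around the identity. Then (A1) holds. In the left trivialization, $D_t=\rme^{t\mathcal D}$, where $\mathcal D$ is the derivation of the drift. So (A2) and (A3) hold as well. Theorem \ref{main} gives $N=G^0$, and we recover the compactness of $G^0$ and the homeomorphism of \cite{AD} for these systems. A one-parameter group of automorphisms of a compact connected Lie group is inner, so (A4) holds. Thus Theorem \ref{group} applies even if the product of the stable and unstable subgroups is not a subgroup.
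\end{example}

\begin{example}
Let $K$ be any compact connected Lie group and $K'$ a closed subgroup. Let $Z_j$ be the vector fields on $K/K'$ given by a basis of the Lie algebra, and let $A$ be a hyperbolic matrix. The product of $\dot y=Ay+u'$ and $\dot p=\sum u_jZ_j(p)$, with controls in a cube, satisfies (A1)--(A4) and has $N=K/K'$. So, up to homeomorphism, the manifolds which occur in Theorem \ref{group} are exactly the homogeneous spaces of compact connected Lie groups.
\end{example}

\begin{example}
The following systems show the role of the hypotheses. In the first three we take $E^0=TM$ and $\Omega=[-1,1]$.
\begin{enumerate}
\item For $\dot x=-x^3+u$, cut off far from the origin, (A1) and (A2) hold but $N=\{0\}$. So it is not enough to impose (A3) at the equilibrium.
\item For $\dot x=u\sin^2x$ and $e=\pi/2$, all monodromies equal $1$ and $N=[0,\pi]$. Only the rank condition at the two boundary points fails.
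\item The system $\dot x=u$, $\dot y=\sin x$ on the torus satisfies (A1)--(A3). Its drift is not equicontinuous, so Theorem \ref{group} fails without (A4).
\item Let $M=\mathrm{Sl}(2,\R)/\Gamma$ be compact. Let $\XC$ generate the geodesic flow, let $Y^1,Y^2,Y^3$ be a basis of right-invariant fields, and let $\Omega$ be small. The system is controllable and partially hyperbolic with $d^0=1$. All central multipliers equal $1$, since the monodromies lie in the adjoint group. But $N(u)=M$ has dimension three. So the equilibrium cannot be omitted.
\end{enumerate}
\end{example}

\begin{remark}
For $d^0=0$, Theorem \ref{main} is a version of Kawan's graph theorem \cite[Theorem 3.4]{Ka} for control sets, with isolation as a conclusion. For arbitrary $d^0$, it shows that the continuity and isolation hypotheses (P3) and (P4) of \cite{KD} follow from (A1)--(A3). We have not determined which closed manifolds $N$ occur when (A4) fails.
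\end{remark}

\end{document}
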